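# Malign Overfitting Is a Gaussian Phenomenon: Interpolation Costs One Unit of Fisher Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Wald, Yona, Shalit and Carmon found Gaussian mixture problems in which an invariant linear classifier can be learned, but not by any rule that interpolates the training set with a prescribed, arbitrarily small margin. They named this malign overfitting. Benign overfitting is largely insensitive to the noise distribution, and we ask whether the same is true of malign overfitting.

It is not. Among noise distributions with i.i.d. coordinates of finite variance, the obstruction characterizes the Gaussian. Under every other law, any accurate invariant linear classifier can be turned into an interpolating one with margin of order $1/\sqrt N$, at a constant-factor loss in signal-to-noise ratio. We then determine the exact asymptotic trade-off between margin and robustness over all learning rules. It depends on the noise only through its standardized Fisher information $J$. For weak signals, interpolation lowers the worth of an example from the more spurious environment from $J$ to $J-1$, and only the Gaussian has $J=1$. Rotation-equivariant rules face the Gaussian trade-off whatever the noise.

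## 1 Introduction

Overparameterized classifiers can fit their training data perfectly and still generalize. For linear classifiers, this benign overfitting has been proved for sub-Gaussian mixtures [3, 4] and under weak moment conditions [7]. The asymptotic error of the maximum-margin classifier also agrees with its Gaussian prediction for broad classes of features [13]. Such results encourage us to treat Gaussian models as representative.

Interpolation is more troublesome when the classifier must ignore a spurious feature. Maximum-margin classifiers tend to use such features [14, 20]. Wald et al. [23] proved something much stronger: in a Gaussian model with two training environments, *every* rule that separates the data with a prescribed margin can be forced to rely on the spurious feature, although a non-interpolating rule avoids it. Their proof has two steps. First, the component of a learned classifier outside the span of the data is useless. Second, inside that span, positive margins force a spurious component.

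We ask which noise distributions make interpolation and invariance incompatible. The answer is that only the Gaussian does so at small margins. The reason is that the first step above fails under all other laws.

To see why, take three examples from one environment and compute, in each coordinate, a statistic that ignores a common shift, such as the mean minus the median. The resulting vector has a distribution that depends on neither the core nor the spurious feature. Under Gaussian noise, it is also independent of the mean of the three examples. By a theorem of Kagan, Linnik and Rao [9], under any other noise some such statistic is correlated with that mean. It therefore gives a direction that raises the training margins and barely changes the response to either feature. A learner can obtain invariance first and then repair its training errors along this direction.

We turn this observation into an algorithm, and prove that the algorithm achieves the best possible trade-off between margin and robustness, including the constant.

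**Paper organization.** Section 2 states the results. Section 3 describes the bound that applies to all learning rules, and Section 4 gives the algorithm that matches it. Section 5 evaluates the trade-off for standard noise laws, and Section 6 discusses related work and limitations. Complete proofs are in the appendices.

## 2 Statement of Main Results

### 2.1 Preliminaries

**Data model.** Fix a law $\nu$ on $\mathbb R$ with mean $0$ and variance $1$. We assume nothing else about it.

**Definition 1 (Two-environment problem with noise $\nu$).** Let $\mu_c\perp\mu_s$ be vectors in $\mathbb R^d$ with norms $r_c,r_s>0$. An example from environment $\theta\in[-1,1]$ consists of a uniform label $y\in\{\pm1\}$ and
$$x=y(\mu_c+\theta\mu_s+\sigma\xi),\qquad \xi\sim\nu^{\otimes d}\text{ independent of }y .$$
The learner receives independent samples $S_1,S_2$ of sizes $N_1,N_2$ from environments $\theta_1,\theta_2$. We write $N=N_1+N_2$ and $z_i=y_ix_i$.

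For Gaussian $\nu$ this is the model of [23]. A *learning rule* is a possibly randomized map from $(S_1,S_2)$ to a nonzero $w\in\mathbb R^d$. It may use $\nu,\sigma,r_c,r_s,\theta_1,\theta_2$, but not $\mu_c,\mu_s$. It is *rotation-equivariant* if, for every orthogonal $O$, replacing each $x_i$ by $Ox_i$ yields an output distributed as $Ow$. As in [23], impossibility results refer to *random means*: $(\mu_c/r_c,\mu_s/r_s)$ is a uniformly random orthonormal pair.

**Margin and robustness.** The normalized margin and the robust signal-to-noise ratio of $w$ are
$$\gamma(w)=\min_i\frac{\langle w,z_i\rangle}{\sigma\sqrt d\,\|w\|},\qquad \rho(w)=\frac{\langle w,\mu_c\rangle-|\langle w,\mu_s\rangle|}{\sigma\|w\|}.$$
The *robust error* is the largest test error over $\theta\in[-1,1]$. For Gaussian noise it is the Gaussian tail probability at $\rho(w)$. For any $\nu$, Cantelli's inequality shows that it is at most $1/(1+\rho^2)$ if $\rho>0$, and at least $1-1/(1+\rho^2)$ if $\rho<0$.

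**Fisher information.** If $\nu$ has an absolutely continuous density $f$, let $J=\int (f')^2/f$. Otherwise let $J=\infty$. We always have $J\ge1$, with equality only for the Gaussian. Set
$$c_J=\sqrt{1-1/J}.$$

### 2.2 Main Results

The first theorem identifies the noise laws under which interpolation is essentially free.

**Theorem 1.** *The following property holds if and only if $\nu$ is not Gaussian.*

*There is $c_\nu>0$ such that for all $\delta,H>0$ there is $C<\infty$ with the following guarantee. Whenever*
$$N_1,N_2\ge3,\qquad d\ge CN,\qquad \max\{r_c^2,r_s^2\}\le H\sigma^2d/N,$$
*there is a randomized map $(S_1,S_2,v)\mapsto w$ such that, for every $\mu_c,\mu_s$, with probability at least $1-\delta$, each $v\in\mathbb R^d$ with $\rho(v)\ge C$ is sent to a $w$ with*
$$\gamma(w)\ge \frac{c_\nu}{\sqrt N}\qquad\text{and}\qquad\rho(w)\ge c_\nu\,\rho(v).$$

The constants do not depend on the imbalance $N_1/N_2$, on $r_s/r_c$, or on $\theta_1,\theta_2$.

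For comparison, the impossibility result of [23, Proposition 1] takes $\sigma^2=1/d$, fixes the other parameters with $r_c^2,r_s^2=O(1/N)$, and holds for all large $d$. In this limit, for $\theta_1>\theta_2$, the vector
$$v=\frac{\theta_1}{N_2}\sum_{i\in S_2}z_i-\frac{\theta_2}{N_1}\sum_{i\in S_1}z_i$$
has $\rho(v)\to\infty$ in probability. Under any non-Gaussian noise, Theorem 1 thus gives an interpolating rule with margin $c_\nu/\sqrt N$ and vanishing robust error on those very instances.

To obtain exact constants we pass to a limit.

**Assumption 1.** The values $\theta_1\neq\theta_2$ and $\kappa=r_s^2/r_c^2$ are fixed, and
$$N\to\infty,\qquad \frac dN\to\infty,\qquad \frac{N_e}{N}\to p_e>0,\qquad \frac{Nr_c^2}{\sigma^2d}\to\eta\in[0,\infty).$$
Moreover, $\Lambda:=(r_c^2/\sigma^2)\sqrt{N/d}$ is bounded away from zero.

The quantity $\Lambda$ is the natural scale of $\rho$. Define
$$a=(\sqrt{p_1},\sqrt{p_2}),\qquad b=(\theta_1\sqrt{p_1},\theta_2\sqrt{p_2}),\qquad F(u)=a^\top u-\kappa|b^\top u|,$$
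and the $2\times2$ matrices $M=\eta(aa^\top+\kappa bb^\top)$ and $K_J=J^{-1}I+M$. For $g\in[0,1)\cup\{-\infty\}$, let
$$V_J(g)=\sup\Big\{F(u):\ u,t\in\mathbb R^2,\quad u^\top K_Ju+\|t\|^2\le1,\quad K_Ju+c_Jt\ge ga\Big\}.\tag{1}$$
The last inequality is coordinatewise. The value $g=-\infty$ means that no margin is required.

**Theorem 2.** *Under Assumption 1, the following hold for every $\nu$ and every $g\in[0,1)\cup\{-\infty\}$.*

1. ***The value is attainable.*** *If $0<V<V_J(g)$, some rule satisfies $\gamma(w)>g/\sqrt N$ and $\rho(w)\ge V\Lambda$ with probability tending to one, uniformly over $\mu_c,\mu_s$.*
2. ***No rule does better.*** *If $V>V_J(g)$ and the means are random, then for every rule the probability that both $\gamma(w)\ge g/\sqrt N$ and $\rho(w)\ge V\Lambda$ hold tends to zero.*
3. ***Equivariant rules treat all noise as Gaussian.*** *For the class of rotation-equivariant rules, both statements hold with $V_1(g)$ in place of $V_J(g)$.*

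The first corollary treats weak signals ($\eta=0$) and a strong spurious feature that agrees with the label in both environments.

**Corollary 1 (One unit of information).** *Let $\eta=0$, $\theta_1>\theta_2>0$, $\kappa\ge1/\theta_2$ and $J<\infty$. Then*
$$V_J(-\infty)=\frac{\theta_1-\theta_2}{\sqrt{\dfrac{\theta_2^2}{J\,p_1}+\dfrac{\theta_1^2}{J\,p_2}}},\qquad V_J(0)=\frac{\theta_1-\theta_2}{\sqrt{\dfrac{\theta_2^2}{(J-1)\,p_1}+\dfrac{\theta_1^2}{J\,p_2}}},$$
*where the second expression is $0$ when $J=1$.*

Requiring interpolation is therefore equivalent to discarding a fraction $1/J$ of the examples from the more spurious environment. Gaussian noise loses that entire environment, and with it the means of telling the two features apart.

**Corollary 2 (The margin that is always safe).** *If $0\le g<c_J$, then $V_J(g)>0$ for all choices of $\theta_1\ne\theta_2$, $p_e$, $\kappa$ and $\eta$. If $c_J<g<1$, then some choice has $V_J(g)<0<V_J(-\infty)$.*

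Suppose $\Lambda\to\infty$. Below the margin $\sqrt{(1-1/J)/N}$, vanishing robust error is always attainable. Above it, there are learnable problems on which every rule that achieves the margin has robust error tending to one.

We prove the theorems through three propositions. Proposition 1 limits all learning rules, and Propositions 2 and 3 analyze our algorithm. Appendix D combines them. From now on we rescale the data so that $\sigma^2d=1$, and write
$$q_e=N_e^{-1/2}\sum_{i\in S_e}z_i .$$

## 3 Fisher Information Limits Every Learning Rule

The next proposition ties the average training margins of a learned classifier to its test behavior.

**Proposition 1.** *Suppose Assumption 1 holds, the means are random, and either $J<\infty$ or $\eta>0$. Let $w$ be the output of any rule, normalized so that $\|w\|=1$, and fix $\varepsilon>0$. With probability tending to one, there exist $u,t\in\mathbb R^2$ with*
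$$u^\top K_Ju+\|t\|^2\le1+\varepsilon,\qquad \big\|(\langle w,q_e\rangle)_{e=1,2}-K_Ju-c_Jt\big\|\le\varepsilon,\qquad \Big|\frac{\rho(w)}\Lambda-F(u)\Big|\le\varepsilon .\tag{2}$$
*For a rotation-equivariant rule, (2) holds with $J$ replaced by $1$, for every $\nu$ and $\eta$.*

*Proof sketch.* Give the means independent Gaussian coordinates. Their posterior expectations are then linear in the conditional expectation of the noise score $-f'/f$. So the test behavior of $w$ is determined by its correlation $u$ with the score, whereas its margins are determined by its correlation with the data.

The noise splits into a multiple of the score, of variance $1/J$, and an uncorrelated remainder, of variance $1-1/J$. Correlation $t$ with the remainder changes the margins and leaves the response to the two features unchanged. Bessel's inequality gives the joint budget for $u$ and $t$, and contiguity transfers the conclusion to random orthogonal means. Appendix B has the full proof. ∎

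## 4 A Provably Invariant Interpolating Estimator

The remainder in the preceding sketch is not observed, because the means are unknown. We approximate it by shift-invariant statistics.

**Definition 2 (Probe).** A *probe of order $k$* is a bounded, measurable, symmetric function $\varphi:\mathbb R^k\to\mathbb R$ that is unchanged when a common constant is added to its arguments, and has mean $0$ and variance $1$ under $\nu^{\otimes k}$. Its *strength* is
$$c=\mathbb E\Big[\varphi(\xi_1,\dots,\xi_k)\,k^{-1/2}\textstyle\sum_i\xi_i\Big].$$

**Lemma 1.** *If $\nu$ is not Gaussian, it has a probe of order $3$ with positive strength. Moreover, the supremum of the strengths of its probes, over all orders, is $c_J$.*

The first claim is a form of the Kagan–Linnik–Rao theorem [9]. The second reflects the asymptotic efficiency of Pitman's location estimator [17, 18]. Appendix A includes short proofs of both.

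> **Algorithm 1: Margin repair**
>
> **Input:** samples $S_1,S_2$, a classifier $v$, a probe $\varphi$ of order $k$, and targets $m\in\mathbb R^2$.
>
> 1. Independently for each environment $e$ and coordinate $j$, draw $n_e=\lfloor N_e/k\rfloor$ disjoint blocks of $k$ examples from $S_e$ uniformly at random. Set
> $$h_e[j]=\frac1{\sqrt{n_ed}}\sum_{\text{blocks }\mathcal I}\varphi\big((z_i[j]/\sigma)_{i\in\mathcal I}\big).$$
> 2. Let $\Pi$ be the orthogonal projection onto the complement of
> $$R=\operatorname{span}\{z_i-z_{i'}: i,i'\text{ in the same environment}\}.$$
> 3. Return $w=\Pi(v+\alpha_1h_1+\alpha_2h_2)$, where $\alpha\in\mathbb R^2$ solves $\langle w,q_e\rangle=m_e$ for $e=1,2$. If the system is singular, return $v$.

By shift invariance, $h_1$, $h_2$ and $\Pi$ are functions of the noise and the random blocks alone. The projection equalizes the margins within each environment, so
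$$\langle w,z_i\rangle=m_e/\sqrt{N_e}\qquad\text{for all }i\in S_e.\tag{3}$$

**Proposition 2.** *Let $\varphi$ have order $3$ and strength $c>0$. Normalize $\|v\|=1$ and take $m_e=\max\{1,\langle\Pi v,q_e\rangle\}$. Then Algorithm 1 has the property in Theorem 1 with $c_\nu=c/10$.*

This use of the algorithm requires no knowledge of $\theta_1,\theta_2,r_c,r_s$.

**Proposition 3.** *Suppose Assumption 1 holds. Fix $u,t\in\mathbb R^2$ and a probe of strength $c>0$, and let $K=(1-c^2)I+M$. Run Algorithm 1 with $v=u_1q_1+u_2q_2$ and $m=Ku+ct$. For every sequence of means, (3) holds with probability tending to one, and*
$$\|w\|^2=u^\top Ku+\|t\|^2+o_P(1),\qquad \|w\|\,\rho(w)=\Lambda\big(F(u)+o_P(1)\big).$$
*For any $\nu$, the rotation-equivariant rule $w=\Pi v$ satisfies the same conclusions with $c=0$ and $t=0$, and with $m_e+o_P(1)$ in place of $m_e$ in (3).*

*Proof sketch.* The vectors $h_e$ are nearly orthonormal and nearly orthogonal to $\mu_c$, $\mu_s$ and $R$. However, $\langle h_e,q_e\rangle$ is of order $c$. Bounded coefficients $\alpha_e$ therefore suffice to reach the targets, and they have little effect on $\langle w,\mu_c\rangle$ and $\langle w,\mu_s\rangle$. The main cost is the increase in $\|w\|$, which can be computed exactly in the limit. See Appendix C. ∎

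## 5 Worked Examples

The table evaluates Corollaries 1 and 2 for standard laws scaled to unit variance. Its entries are computed from the formulas; we report no experiments.

| Noise | $J$ | Critical value of $\gamma\sqrt N$ | Factor on $N_1$ that pays for interpolation |
|---|---|---|---|
| Gaussian | $1$ | $0$ | $\infty$ |
| Logistic | $\pi^2/9$ | $0.297$ | $11.3$ |
| Student, 5 degrees of freedom | $5/4$ | $0.447$ | $5$ |
| Laplace | $2$ | $0.707$ | $2$ |
| Uniform or Rademacher | $\infty$ | $1$ | not applicable |

The main theorem of [23] covers margins up to $1/(4\sqrt N)$. Replacing Gaussian noise by logistic noise already makes this entire range compatible with invariance.

When $\eta=0$, no classifier has margin above $(1+o_P(1))/\sqrt N$, since $\|N^{-1}\sum_iz_i\|$ has this size. With uniform noise, an invariant classifier can therefore be learned with any fixed fraction less than one of the maximum margin.

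## 6 Discussion and Additional Related Work

The closest work is [23], from which we take the model, the margin, the random means and the span argument used for equivariant rules. Ranade and Sahai [19] prove a related necessity of misfitting in a stylized regression model. They also reduce to the span of the data by rotational symmetry, and they escape their bound with nonlinear predictors. Here the predictor stays linear, and we quantify the value of leaving the span.

Departures from Gaussian behavior are known for particular estimators, including empirical risk minimizers on factor mixtures [12] and minimum-$\ell_1$ interpolators [1]. Our characterization concerns all learning rules. Cheng and Barber [5] also consider arbitrary procedures, and relate training error in Bayesian regression to information in the prior rather than the noise.

The idea that a coordinatewise nonlinearity can exploit non-Gaussian noise, with a gain governed by Fisher information, is familiar from spiked matrix models [11, 16]. There it shifts a detection threshold by a constant factor. Here the relevant quantity is the excess $J-1$, so it decides whether learning is possible. Our converse uses Tweedie's formula and the conditional-expectation proof of the Blachman–Stam inequality [2, 21]. Statistical limitations of rotation-equivariant learners appear in [10, 15].

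Part 3 of Theorem 2 shows where the warning of [23] remains in force. Gradient descent from zero, on any objective that depends only on the training predictions and $\|w\|$, is rotation-equivariant. Changing the invariance penalty within this class cannot help.

Our algorithm relies on knowing a basis in which the noise coordinates are independent. If the noise is instead $O\xi$ for an unknown Haar-distributed $O$, then a rule $\mathcal A$ performs like the equivariant rule $S\mapsto O^\top\mathcal A(OS)$, and the Gaussian trade-off returns. We also leave open the exact trade-off when $d/N$ stays bounded, and an explicit value for $C$ in Theorem 1.

## References

1. D. Barzilai and O. Shamir. Benign overfitting for general norms and distributions. arXiv:2609.33675, 2026.
2. N. Blachman. The convolution inequality for entropy powers. *IEEE Trans. Inform. Theory*, 1965.
3. Y. Cao, Q. Gu and M. Belkin. Risk bounds for over-parameterized maximum margin classification on sub-Gaussian mixtures. *NeurIPS*, 2021.
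4. N. Chatterji and P. Long. Finite-sample analysis of interpolating linear classifiers in the overparameterized regime. *JMLR*, 2021.
5. C. Cheng and R. F. Barber. Is memorization helpful or harmful? Prior information sets the threshold. arXiv:2602.09405, 2026.
6. J. Hájek and Z. Šidák. *Theory of Rank Tests*. Academia, 1967.
7. I. Hashimoto, S. Volgushev and P. Zwiernik. Universality of benign overfitting in binary linear classification. arXiv:2501.10538, 2025.
8. P. Huber. *Robust Statistics*. Wiley, 1981.
9. A. Kagan, Yu. Linnik and C. R. Rao. On a characterization of the normal law based on a property of the sample average. *Sankhyā A*, 1965.
10. J. Kivinen, M. Warmuth and P. Auer. The Perceptron algorithm versus Winnow: linear versus logarithmic mistake bounds when few input variables are relevant. *Artificial Intelligence*, 1997.
11. T. Lesieur, F. Krzakala and L. Zdeborová. MMSE of probabilistic low-rank matrix estimation: universality with respect to the output channel. *Allerton*, 2015.
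12. X. Mai and Z. Liao. The breakdown of Gaussian universality in classification of high-dimensional linear factor mixtures. arXiv:2410.05609, 2024.
13. A. Montanari, F. Ruan, B. Saeed and Y. Sohn. Universality of max-margin classifiers. arXiv:2310.00176, 2023.
14. V. Nagarajan, A. Andreassen and B. Neyshabur. Understanding the failure modes of out-of-distribution generalization. *ICLR*, 2021.
15. A. Ng. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. *ICML*, 2004.
16. A. Perry, A. Wein, A. Bandeira and A. Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.*, 2018.
17. E. Pitman. The estimation of the location and scale parameters of a continuous population of any given form. *Biometrika*, 1939.
18. S. Port and C. Stone. Fisher information and the Pitman estimator of a location parameter. *Ann. Statist.*, 1974.
19. G. Ranade and A. Sahai. The fourth quadrant: a stylized view of benign misfitting. arXiv:2608.01032, 2026.
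20. S. Sagawa, A. Raghunathan, P. W. Koh and P. Liang. An investigation of why overparameterization exacerbates spurious correlations. *ICML*, 2020.
21. A. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, 1959.
22. K. Tikhomirov. The limit of the smallest singular value of random matrices with i.i.d. entries. *Adv. Math.*, 2015. arXiv:1410.6263.
23. Y. Wald, G. Yona, U. Shalit and Y. Carmon. Malign overfitting: interpolation can provably preclude invariance. arXiv:2211.15724, 2022.

## Appendix A. Setting and Helper Lemmas

### A.1 Notation and standard facts

Recall that $\sigma=d^{-1/2}$. Let $r=\max\{r_c,r_s\}$, and let $\Xi$ be the $N\times d$ matrix whose rows are the noise vectors $\xi_i$. Then
$$q_e=\sqrt{N_e}(\mu_c+\theta_e\mu_s)+\ell_e,\qquad \ell_e=(N_ed)^{-1/2}\sum_{i\in S_e}\xi_i .$$
Under Assumption 1 we have $\Lambda=r_c^2\sqrt{Nd}$. Hence $r^2/\Lambda^2=O((Nd)^{-1/2})$, and
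$$r\sqrt N=o(\Lambda),\qquad r\sqrt{\log d}=o(\Lambda).\tag{4}$$

We use four standard facts.

**(F1) Fisher information** [8, Section 4.4]. We have $J=\sup(\mathbb E\psi'(\xi))^2/\mathbb E\psi(\xi)^2$, where the supremum is over compactly supported $C^1$ functions with nonzero denominator. If $J<\infty$, the score $s=-f'/f$ satisfies $\mathbb Es(\xi)=0$, $\mathbb E\,\xi s(\xi)=1$ and $\mathbb Es(\xi)^2=J$. Since $f'$ is then integrable, for every bounded measurable $\phi:\mathbb R^n\to\mathbb R$ the map $x\mapsto\mathbb E\phi(x+\xi)$ is $C^1$, with bounded partial derivatives $\mathbb E[\phi(x+\xi)s(\xi_i)]$.

**(F2) Uniform integrability.** If $X_i$ are i.i.d. and centered with finite variance, the variables $(n^{-1/2}\sum_{i\le n}X_i)^2$ are uniformly integrable. Conditional expectation preserves uniform integrability. For a uniformly integrable triangular array with i.i.d. entries in each row, the row average minus its expectation tends to zero in probability.

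**(F3) Smallest singular value** [22, Theorem 1]. For an $m\times n$ matrix with i.i.d. entries of law $\nu$ and $m/n\to\zeta\in(0,1)$, the smallest singular value divided by $\sqrt n$ tends to $1-\sqrt\zeta$ in probability. Take $\zeta=1/9$. Adding rows to $\Xi$ and deleting columns can only decrease $\lambda_{\min}(\Xi\Xi^\top)$. So if $d/N\to\infty$, then $\Xi\Xi^\top\succeq(d/4)I$ with probability tending to one.

**(F4) Contiguity** [6, Section VI.2]. Suppose $J<\infty$. Let $\Delta_n$ be deterministic vectors with $\|\Delta_n\|_2=O(1)$ and $\|\Delta_n\|_\infty\to0$, and let $\xi$ have i.i.d. entries of law $\nu$. Then the laws of $\xi$ and $\xi+\Delta_n$ are mutually contiguous. (The version for shifts that sum to zero implies this one, by applying it to $(\Delta_n,-\Delta_n)$.)

### A.2 Proof of Lemma 1

In this subsection $\xi=(\xi_1,\dots,\xi_k)\sim\nu^{\otimes k}$ and $L=k^{-1/2}\sum_i\xi_i$. Any bounded, symmetric, shift-invariant function correlated with $L$ becomes a probe after centering and scaling. Its strength can be taken to be the absolute value of the correlation.

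*Order three.* For $\beta\in\mathbb R$ and $\omega\in\mathbb R^3$ with $\omega_1+\omega_2+\omega_3=0$, the function
$$x\mapsto\sum_{\text{permutations }\pi}\cos\Big(\beta+\sum_i\omega_ix_{\pi(i)}\Big)$$
is bounded, symmetric and shift-invariant. Suppose that all these functions are uncorrelated with $L$. By exchangeability, $\mathbb E[Le^{\mathrm i\langle\omega,\xi\rangle}]=0$ for all such $\omega$.

Let $\hat\nu$ be the characteristic function of $\nu$, and put $\lambda=\hat\nu'/\hat\nu$ near zero. The last identity says
$$\lambda(\omega_1)+\lambda(\omega_2)+\lambda(-\omega_1-\omega_2)=0 .$$
Finite variance makes $\lambda$ continuously differentiable. Differentiating in $\omega_1$ at $\omega_1=0$ shows that $\lambda'$ is constant near zero. Since $\lambda(0)=0$ and $\lambda'(0)=-1$, we get $\hat\nu(x)=e^{-x^2/2}$ near zero. Thus $\nu$ has all the Gaussian moments, and is Gaussian.

*Upper bound on the strength.* The bound is trivial if $J=\infty$. Otherwise let $T=k^{-1/2}\sum_is(\xi_i)$. Shift invariance and (F1) give $\mathbb E[\varphi T]=0$. Therefore
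$$c=\mathbb E[\varphi\,(L-T/J)]\le\sqrt{\operatorname{Var}(L-T/J)}=c_J.$$

*Lower bound on the supremum.* Take a compactly supported $\psi\in C^1$ with $\tau=\mathbb E\psi'(\xi_1)\ne0$. Writing $\bar x$ for the average of the entries of $x$, set
$$\Psi_k(x)=k^{-1/2}\sum_i\big(\psi(x_i-\bar x)-\mathbb E\psi(\xi_1)\big).$$
This function is bounded, symmetric and shift-invariant. By the fundamental theorem of calculus,
$$\Psi_k(\xi)=k^{-1/2}\sum_i\big(\psi(\xi_i)-\mathbb E\psi(\xi_1)\big)-A_kL,\qquad A_k=\frac1k\sum_i\int_0^1\psi'(\xi_i-x\bar\xi)\,dx .$$
The variables $A_k$ are uniformly bounded, and tend to $\tau$ in probability because $\psi'$ is uniformly continuous. By (F2), $(A_k-\tau)L\to0$ in mean square. Consequently
$$\mathbb E(L+\Psi_k/\tau)^2\to\operatorname{Var}\psi(\xi_1)/\tau^2\le\mathbb E\psi(\xi_1)^2/\tau^2 .$$
By (F1), the right side can be made arbitrarily close to $1/J<1$. For large $k$, the variable $\Psi_k(\xi)$ is then nonconstant, and the left side is at least $1-\operatorname{Corr}(\Psi_k,L)^2$. This proves the claim. ∎

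### A.3 Geometry of the sample

**Lemma 2.** *Fix a probe of order $k$ and strength $c$. Consider any sequence of problems with deterministic means, $N_e\ge k$, $d/N\to\infty$ and $Nr^2=O(1)$. Let $P=I-\Pi$ and $\tilde c_e=c\sqrt{kn_e/N_e}$. For $\mu\in\{\mu_c,\mu_s\}$ and $e,e'\in\{1,2\}$:*

*(a) $\|P\mu\|=O_P(r\sqrt{N/d})$, and both $\langle\ell_e,\mu\rangle$ and $\langle h_e,\mu\rangle$ are $O_P(r/\sqrt d)$.*

*(b) Up to $o_P(1)$ terms, $\langle\ell_e,\ell_{e'}\rangle=\langle h_e,h_{e'}\rangle=\mathbf 1_{e=e'}$ and $\langle h_e,\ell_{e'}\rangle=\tilde c_e\mathbf 1_{e=e'}$.*

*(c) $\|Ph_e\|$, $\|P\ell_e\|$ and $\|Pq_e\|$ are $o_P(1)$.*

*(d) $\langle\Pi h_e,q_{e'}\rangle=\tilde c_e\mathbf 1_{e=e'}+o_P(1)$. Under Assumption 1, also $\langle\Pi q_e,q_{e'}\rangle=(I+M)_{ee'}+o_P(1)$.*

*The statements that do not involve $h_e$ hold for every $\nu$ and require no probe.*

*Proof.* Let $G_j=\sqrt d\,h_e[j]$ and $L_j=\sqrt d\,\ell_e[j]$. By shift invariance, the pairs $(G_j,L_j)$ are i.i.d. over $j$. Each entry is a normalized sum of centered i.i.d. variables and has variance one, and $\mathbb EG_jL_j=\tilde c_e$. The two environments are independent. Chebyshev's inequality now gives the inner-product bounds in (a), and (F2) gives (b).

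Let $D$ be an $(N-2)\times N$ matrix whose rows form an orthonormal basis of the vectors that sum to zero on each environment. Then $R$ is the row space of $D\Xi$. On the event in (F3),
$$\|Px\|^2\le(4/d)\,\|D\Xi x\|^2\qquad\text{for all }x.\tag{5}$$
Since $\mathbb E\|D\Xi\mu\|^2=(N-2)\|\mu\|^2$, this completes (a).

For (c), let $\xi^j$ be the $j$th column of $\Xi$, so that $D\Xi h_e=d^{-1/2}\sum_jG_jD\xi^j$. The blocks are uniformly random, so $\mathbb E[G_j\xi^j]$ is constant on each environment. The summands are therefore i.i.d. and centered, and
$$\mathbb E\|D\Xi h_e\|^2\le\sum_i\mathbb E\big[\xi_i[1]^2G_1^2\big].$$
Fix $i$ and condition on the blocks. The term of $G_1$ whose block contains $i$, if there is one, is bounded by $\|\varphi\|_\infty$. The sum of the other terms is centered, has variance at most one, and is independent of that term and of $\xi_i[1]$. So the right side is at most $N(1+\|\varphi\|_\infty^2)$. By (5), $\|Ph_e\|=O_P(\sqrt{N/d})$.

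Given $\varepsilon>0$, choose a bounded $\chi:\mathbb R\to\mathbb R$ with $\int\chi\,d\nu=0$ and $\int(x-\chi(x))^2d\nu(x)\le\varepsilon^2$. Define $\ell_e'$ like $\ell_e$, with $\chi$ applied to each noise entry. The preceding argument, with blocks of size one, gives $\|P\ell'_e\|=o_P(1)$. Also $\mathbb E\|\ell_e-\ell_e'\|^2\le\varepsilon^2$. As $\varepsilon$ is arbitrary, $\|P\ell_e\|=o_P(1)$. By (a),
$$\|Pq_e\|\le O_P\big(r\sqrt N\cdot\sqrt{N/d}\big)+\|P\ell_e\|=o_P(1).$$

For (d), remove $\Pi$ using (c), expand the vectors $q_e$, and apply (a) and (b). The signal part of $\langle q_e,q_{e'}\rangle$ is $\sqrt{N_eN_{e'}}(r_c^2+\theta_e\theta_{e'}r_s^2)$, which tends to $M_{ee'}$. ∎

We record a consequence of (a). Under Assumption 1, if $u=O_P(1)$ and $v=u_1q_1+u_2q_2$, then (4) gives
$$\langle\Pi v,\mu_c\rangle/\sigma=\Lambda\big(a^\top u+o_P(1)\big),\qquad\langle\Pi v,\mu_s\rangle/\sigma=\Lambda\big(\kappa\, b^\top u+o_P(1)\big).\tag{6}$$

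## Appendix B. Proof of Proposition 1

Let $B$ be the $2\times2$ matrix whose row $e$ is $\sqrt{N_e}\,(r_c,\theta_er_s)$. Then $BB^\top\to M$.

### B.1 Finite information and Gaussian means

Assume $J<\infty$. For now, let $\mu_c=r_cW^c/\sqrt d$ and $\mu_s=r_sW^s/\sqrt d$, where $W^c,W^s$ are independent standard Gaussian vectors. Write $W_j=(W^c[j],W^s[j])$.

The columns $(z_i[j])_{i\le N}$ of the data are i.i.d. A hat denotes conditional expectation given the data. For a variable attached to column $j$, this equals conditional expectation given that column. The labels are independent of the $z_i$ and the means, so we treat them as part of the rule's random seed.

Define $L_j,T_j\in\mathbb R^2$ by
$$L_j[e]=N_e^{-1/2}\sum_{i\in S_e}\xi_i[j],\qquad T_j[e]=N_e^{-1/2}\sum_{i\in S_e}s(\xi_i[j]).$$
The vector $\sqrt d\,(q_1[j],q_2[j])=BW_j+L_j$ is observed.

*Step 1: the posterior mean.* The rescaled column $j$ has entries $r_cW^c[j]+\theta_er_sW^s[j]+\xi_i[j]$ for $i\in S_e$. Let $\phi$ be a bounded measurable function of this column. Gaussian integration by parts in $W_j$, together with (F1), gives $\mathbb E[\phi W_j]=\mathbb E[\phi B^\top T_j]$. Hence
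$$\widehat W_j=B^\top\widehat T_j.\tag{7}$$

*Step 2: the budget.* Put $\tilde K=J^{-1}I+BB^\top$, which tends to $K_J$, and define
$$Y_j=\Big(\tilde K^{-1/2}\big(T_j/J+BW_j\big),\ \ \big(L_j-T_j/J\big)/c_J\Big)\in\mathbb R^4 .$$
If $J=1$, then $L_j=T_j$, and we set the second block to zero.

By (F1), $\operatorname{Cov}(T_j)=JI$, and $\operatorname{Cov}(T_j,L_j)=\operatorname{Cov}(L_j)=I$. Also, $W_j$ is independent of $(T_j,L_j)$. It follows that $\mathbb EY_jY_j^\top\preceq I$, and so $\mathbb E\widehat Y_j\widehat Y_j^\top\preceq I$ by Jensen's inequality. By (F2),
$$\frac1d\sum_j\widehat Y_j\widehat Y_j^\top\preceq(1+o_P(1))I.$$
Thus $\|d^{-1/2}\sum_jw[j]\widehat Y_j\|^2\le1+o_P(1)$, simultaneously for all unit vectors $w$.

By (7), the first block of $\widehat Y_j$ is $\tilde K^{1/2}\widehat T_j$. Set $u=d^{-1/2}\sum_jw[j]\widehat T_j$, and let $t$ be the second block of $d^{-1/2}\sum_jw[j]\widehat Y_j$. Then
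$$u^\top\tilde Ku+\|t\|^2\le1+o_P(1).$$
In particular, $u=O_P(1)$.

*Step 3: the margins.* Since $BW_j+L_j$ is observed, it equals its conditional expectation. By (7), this is $\tilde K\widehat T_j+(\widehat L_j-\widehat T_j/J)$. Summing against $w[j]/\sqrt d$ gives
$$(\langle w,q_e\rangle)_{e=1,2}=\tilde Ku+c_Jt.$$

*Step 4: the test behavior.* Given the data and the seed, $w$ is fixed and the $W_j$ are independent. Therefore
$$\mathbb E\langle w,W^c-\widehat W^c\rangle^2\le\mathbb E\max_j\operatorname{Var}\big(W^c[j]\mid\text{data}\big)\le\mathbb E\max_jW^c[j]^2=O(\log d),$$
and likewise for $W^s$. By (7) and (4),
$$\langle w,\mu_c\rangle/\sigma=r_c\sqrt d\,(B^\top u)_1+O_P(r\sqrt{\log d})=\Lambda\big(a^\top u+o_P(1)\big).$$
In the same way, $\langle w,\mu_s\rangle/\sigma=\Lambda(\kappa\,b^\top u+o_P(1))$. Steps 2–4 prove (2) for Gaussian means.

### B.2 Passing to orthogonal means

Apply Gram–Schmidt to $(W^c,W^s)$ and scale both vectors to length $\sqrt d$. Call the result $(\tilde W^c,\tilde W^s)$. The corresponding means have exactly the law required in the proposition.

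The quantities $\|W^c\|-\sqrt d$, $\|W^s\|-\sqrt d$ and $\langle W^s,W^c\rangle/\|W^c\|$ are all $O_P(1)$. Hence
$$\|\tilde W^c-W^c\|+\|\tilde W^s-W^s\|=O_P(1).$$
Changing the means shifts the $Nd$ entries $\sqrt d\,z_i[j]$ by a vector $\Delta$ that depends only on $W=(W^c,W^s)$. It satisfies
$$\|\Delta\|_2=O_P(r\sqrt N)=O_P(1),\qquad\|\Delta\|_\infty=O_P(r)=o_P(1).$$

Let $E$ be the event that no pair $(u,t)$ satisfies (2) with tolerance $\varepsilon/2$, where $\rho$ is evaluated at the Gaussian means. Given $W$, this is an event about the data and the seed. By B.1, its conditional probability is $o_P(1)$ when the data are generated from the Gaussian means.

By a subsequence argument, (F4) is uniform in the following sense. For all $A,\varepsilon'>0$ there is $\delta'>0$ such that, if $\|\Delta\|_2\le A$ and $\|\Delta\|_\infty\le\delta'$, then an event of probability at most $\delta'$ before the shift has probability at most $\varepsilon'$ after it. Apply this conditionally on $W$. It follows that $\Pr(E)\to0$ also when the data are generated from the orthogonal means.

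Finally, evaluating $\rho(w)$ at the orthogonal means changes it by $O_P(r)=o_P(\Lambda)$. This proves (2) when $J<\infty$.

### B.3 Infinite information

Let $J=\infty$ and $\eta>0$. Since $\theta_1\ne\theta_2$, the matrix $B$ is invertible and $K_\infty=M$ is positive definite. Define $u,t$ by
$$B^\top u=\big(\langle w,\mu_c\rangle/r_c,\ \langle w,\mu_s\rangle/r_s\big),\qquad t_e=\langle w,\ell_e\rangle .$$
By Lemma 2, the vectors $\mu_c/r_c,\mu_s/r_s,\ell_1,\ell_2$ have Gram matrix $I+o_P(1)$. So $u^\top BB^\top u+\|t\|^2\le1+o_P(1)$. The definitions give $(\langle w,q_e\rangle)_e=BB^\top u+t$ and $\rho(w)=\Lambda(F(u)+o_P(1))$. This is (2).

### B.4 Equivariant rules

Condition on the means. The span of the data is $R\oplus\operatorname{span}\{\Pi q_1,\Pi q_2\}$, so there is an orthogonal decomposition
$$w=\Pi(u_1q_1+u_2q_2)+Pw+w_\perp,$$
with $w_\perp$ orthogonal to the data. Lemma 2(c,d) gives
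$$u^\top(I+M)u\le1+o_P(1),\qquad(\langle w,q_e\rangle)_e=(I+M)u+o_P(1).$$

By equivariance, the conditional law of $w_\perp$ given the data is invariant under orthogonal maps that fix the data. Thus $\mathbb E\langle w_\perp,\mu\rangle^2\le r^2/(d-N)$ for $\mu\in\{\mu_c,\mu_s\}$. Also, $|\langle Pw,\mu\rangle|\le\|P\mu\|$. After division by $\sigma$, both contributions are $O_P(r\sqrt N)=o_P(\Lambda)$.

Now (6) gives $\rho(w)=\Lambda(F(u)+o_P(1))$. This is (2) with $J=1$ and $t=0$. ∎

## Appendix C. Analysis of Algorithm 1

### C.1 Proof of Proposition 2

Fix $\delta$ and $H$, and suppose that no $C$ works. Choose a counterexample for each integer $C$. The resulting sequence satisfies the hypotheses of Lemma 2. All error terms below are uniform over unit vectors $v$ with $\rho(v)\ge C$.

For such a $v$ we have $\langle v,\mu_c+\theta_e\mu_s\rangle\ge0$, and so
$$\langle\Pi v,q_e\rangle\ge-\|\ell_e\|-\|Pq_e\|=-1-o_P(1).$$
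The right-hand sides $m_e-\langle\Pi v,q_e\rangle$ of the system for $\alpha$ therefore lie in $[0,2+o_P(1)]$.

By Lemma 2(d), the matrix of this system is $\operatorname{diag}(\tilde c_1,\tilde c_2)+o_P(1)$. Since $3\lfloor n/3\rfloor\ge3n/5$ for $n\ge3$, we have $\tilde c_e\ge c\sqrt{3/5}$. Hence the system is nonsingular with probability tending to one, and
$$\|\alpha\|\le\sqrt{40/3}\,/c+o_P(1).$$
As $c\le1$, Lemma 2(b) gives, with probability tending to one,
$$\|w\|\le\|v+\alpha_1h_1+\alpha_2h_2\|\le5/c .$$
By (3) and $m_e\ge1$, it follows that $\gamma(w)\ge c/(5\sqrt N)$.

For $\mu\in\{\mu_c,\mu_s\}$, Lemma 2(a) and $Nr^2\le H$ give
$$|\langle w-v,\mu\rangle|\le\frac5c\|P\mu\|+\sum_e|\alpha_e|\,|\langle h_e,\mu\rangle|=O_P\big(r\sqrt{N/d}\big)=O_P(\sigma).$$
Thus $\|w\|\rho(w)\ge\rho(v)-O_P(1)$. Since $C\to\infty$, the error term is at most $C/2\le\rho(v)/2$ with probability tending to one. In that case $\rho(w)\ge(c/10)\rho(v)$.

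The guarantee therefore holds with probability tending to one along the sequence, which contradicts its choice. ∎

### C.2 Proof of Proposition 3

Now $N_e\to\infty$, so $\tilde c_e\to c$. By Lemma 2(d), the system for $\alpha$ reads
$$(cI+o_P(1))\,\alpha=Ku+ct-(I+M)u+o_P(1)=c\,(t-cu)+o_P(1).$$
It is nonsingular with probability tending to one, which gives (3), and $\alpha=t-cu+o_P(1)$. By Lemma 2(b–d),
$$\|w\|^2=u^\top(I+M)u+2c\,u^\top\alpha+\|\alpha\|^2+o_P(1)=u^\top Ku+\|t\|^2+o_P(1).$$

For $\mu\in\{\mu_c,\mu_s\}$, Lemma 2(a) and (4) give $\langle\Pi h_e,\mu\rangle/\sigma=O_P(r\sqrt N)=o_P(\Lambda)$. Combined with (6), this proves the formula for $\rho$.

The claims about $w=\Pi v$ follow directly from Lemma 2(d) and (6). ∎

## Appendix D. Proofs of the Main Results

**Proof of Theorem 2.** *Attainability.* Put $u_0=(I+M)^{-1}a$ and $t_0=c_Ju_0$. Then
$$K_Ju_0+c_Jt_0=a,\qquad u_0^\top K_Ju_0+\|t_0\|^2=a^\top(I+M)^{-1}a\le1.$$
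For $\max\{g,0\}<\lambda<1$, the pair $\lambda(u_0,t_0)$ satisfies all constraints in (1) strictly. Mixing a little of it into a feasible pair with $F(u)>V$ gives a strictly feasible pair $(u,t)$ with $F(u)>V$.

If $\nu$ is not Gaussian, Lemma 1 supplies a probe whose strength $c$ is so close to $c_J$ that $(u,t)$ remains strictly feasible when $c_J$ and $K_J$ are replaced by $c$ and $(1-c^2)I+M$. By Proposition 3, with probability tending to one,
$$\|w\|<1,\qquad\min_i\langle w,z_i\rangle>g/\sqrt N,\qquad\|w\|\rho(w)>V\Lambda>0 .$$
These inequalities imply part 1. The convergence is uniform over the means because it holds along every sequence of means.

For Gaussian $\nu$, and for attainability in part 3, argue in the same way with $J=1$ and $t=0$, using the rule $w=\Pi v$.

*Optimality.* If $J=\infty$ and $\eta=0$, then $t=a$ makes every $u$ feasible. Since $a$ and $b$ are linearly independent, $V_J(g)=\infty$ and part 2 is vacuous. In all other cases, $K_J$ is positive definite and Proposition 1 applies.

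A unit vector with $\gamma(w)\ge g/\sqrt N$ has $\langle w,q_e\rangle\ge g\sqrt{N_e/N}$. Suppose the probability in part 2 does not tend to zero. By (2), for every $\varepsilon>0$ there is then a pair $(u,t)$ with $F(u)\ge V-\varepsilon$ that violates each constraint of (1) by at most $2\varepsilon$. These pairs are bounded as $\varepsilon\to0$. A limit point shows that $V_J(g)\ge V$, a contradiction.

The same argument with the last sentence of Proposition 1 completes part 3. ∎

**Proof of Corollary 1.** Here $K_J=I/J$. Without a margin constraint, the feasible $u$ are those with $\|u\|^2/J\le1$.

Let $g=0$ and $J>1$, and write $x_+$ and $x_-$ for positive and negative parts. The smallest admissible $|t_e|$ is $(u_e)_-/(Jc_J)$. So the feasible $u$ are exactly those with
$$\sum_e\Big(\frac{(u_e)_+^2}{J}+\frac{(u_e)_-^2}{J-1}\Big)\le1 .$$
If $g=0$ and $J=1$, they are the vectors $u\ge0$ in the unit ball.

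Put $J_2=J$. Put $J_1=J$ if $g=-\infty$, and $J_1=J-1$ if $g=0$. Define
$$\lambda=\frac{\sum_ep_eJ_e\theta_e}{\sum_ep_eJ_e\theta_e^2}\in\Big[\frac1{\theta_1},\frac1{\theta_2}\Big],\qquad A^2=\sum_ep_eJ_e(1-\lambda\theta_e)^2=\frac{p_1J_1\,p_2J_2\,(\theta_1-\theta_2)^2}{p_1J_1\theta_1^2+p_2J_2\theta_2^2}.$$
Since $0<\lambda\le\kappa$, we have $F(u)\le(a-\lambda b)^\top u$. The first entry of $a-\lambda b$ is nonpositive and the second is nonnegative. Cauchy–Schwarz, applied to $(u_1)_-$ and $(u_2)_+$, therefore gives $F(u)\le A$ on the feasible set.

If $A>0$, the vector with entries $u_e=J_e\sqrt{p_e}(1-\lambda\theta_e)/A$ is feasible and has $b^\top u=0$ and $F(u)=A$. If $A=0$, take $u=0$. So the value is $A$, which is the stated formula in both cases. ∎

**Proof of Corollary 2.** Since $\theta_1\ne\theta_2$, there are arbitrarily short vectors $u$ with $b^\top u=0<a^\top u$. Hence $V_J(-\infty)>0$ always. If $0\le g<c_J$, take $t=\lambda a$ with $g/c_J<\lambda<1$. Every sufficiently short $u$ is then feasible, so $V_J(g)>0$.

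Now let $c_J<g<1$, so that $J<\infty$. Take $\eta=0$, $p_1=p_2=1/2$ and $\theta_1=1$. Choose $\theta_2\in(0,1)$ so close to $1$ that
$$\beta:=g\,a^\top b-c_J\|b\|>0.$$
Every feasible pair has $\|u\|\le\sqrt J$. Multiplying the margin constraint by $b^\top$ gives $b^\top u\ge J\beta$. Hence $V_J(g)\le\sqrt J-\kappa J\beta$, which is negative for large $\kappa$. ∎

**Proof of Theorem 1.** If $\nu$ is not Gaussian, combine Lemma 1 with Proposition 2.

Let $\nu$ be Gaussian, and suppose that the property holds. Take $\delta=1/2$, $H=1$, and the problems
$$\theta_1=1,\quad\theta_2=\tfrac12,\quad\kappa=2,\quad N_1=N_2,\quad d=N^5,\quad\sigma^2=1/d,\quad r_c^2=N^{-2}.$$
They satisfy Assumption 1 with $\eta=0$ and $\Lambda=N$. For large $N$ they also satisfy the hypotheses of Theorem 1.

By Corollary 1, $V_1(-\infty)>0$. So Theorem 2(1) gives a constant $V>0$ and a rule whose output $v$ has $\rho(v)\ge V\Lambda\to\infty$ with probability tending to one. Compose this rule with the assumed map. The result is a rule with $\gamma(w)>0$ and $\rho(w)\ge c_\nu V\Lambda$ with probability at least $1/2-o(1)$. This holds uniformly over the means, and hence for random means. Since $V_1(0)=0$ by Corollary 1, it contradicts Theorem 2(2). ∎
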